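# ON EQUALIZING THE TWO RISKS WHEN AN INDIVIDUAL IS CLASSIFIED BY MEANS OF FINITE SAMPLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An examiner who sorts applicants into two groups can wrong a member of either group. If each kind of mistake is given a weight, and its risk is the product of its weight and its probability, it is natural to demand that the two risks be equal. Wald[1] fixes the cut-off point of his statistic by this demand, his equation (20). He solves the equation with estimates in place of the parameters, so that in general it holds only in the limit. We ask whether it can hold exactly in finite samples, whatever the unknown populations may be, and how much accuracy must be sacrificed for this.

Later work on the cut-off point has been largely asymptotic. Okamoto and Anderson[2] expanded the error probabilities for a fixed number of variates. Yamada, Himeno and Sakurai[3] adjusted the cut-off for many variates, and Huang[4] has recently given a second order correction for one prescribed error probability. The closest in purpose is the rank procedure of Randles, Broffitt, Ramberg and Hogg,[5] which controls the balance of the two errors approximately. Exact equality is easy to obtain by tossing a coin, or by taking the cut-off from the ranks of a withheld sample, but both devices waste information. We know of no earlier solution which is both exact and efficient.

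Section 3 shows that any rule can be converted into one whose risks are exactly equal, for any weights and without assuming normality. The cost is a few extra observations, together with the mean absolute value of a leave-one-out estimate of the original imbalance. Sections 4 and 5 treat normal populations with a common covariance matrix, samples of comparable size, and a distance between the populations bounded away from zero and infinity. With $N$ observations and $p\le(1-\varepsilon)N$ variates, our exact rule comes within $O(N^{-1}\log N)$ of the best affine invariant rule, even one that knows this distance. For fixed $p$ we determine, up to $o(1/N)$, the least risk of an invariant rule with equal risks, and we attain it at all these distances with a single rule.

[1] A. Wald, "On a statistical problem arising in the classification of an individual into one of two groups," *Ann. Math. Statist.*, Vol. 15 (1944).

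[2] M. Okamoto, "An asymptotic expansion for the distribution of the linear discriminant function," *Ann. Math. Statist.*, Vol. 34 (1963); T. W. Anderson, "An asymptotic expansion of the distribution of the Studentized classification statistic W," *Ann. Statist.*, Vol. 1 (1973).

[3] T. Yamada, T. Himeno and T. Sakurai, "Asymptotic cut-off point in linear discriminant rule to adjust the misclassification probability for large dimensions," *Hiroshima Math. J.*, Vol. 47 (2017).

[4] Y. Huang, "Tightening control in Neyman–Pearson linear classification," arXiv:2607.03590.

[5] R. H. Randles, J. D. Broffitt, J. S. Ramberg and R. V. Hogg, "Discriminant analysis based on ranks," *J. Amer. Statist. Assoc.*, Vol. 73 (1978).

**2. Statement of the problem.** We have $N_1$ observations $x$ from a $p$-variate population $\pi_1$ and $N_2$ observations $y$ from $\pi_2$, with $N=N_1+N_2$. Under the hypothesis $H_i$ a further observation $z$ comes from $\pi_i$. All observations are independent.

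A *rule* is a measurable function $\varphi$ of the observations with values in $[0,1]$, giving the probability of assigning $z$ to $\pi_2$. Its error probabilities are $e_1=E_1\varphi$ and $e_2=E_2(1-\varphi)$, where $E_i$ is the expectation under $H_i$ over the samples as well as $z$. Fix positive weights with $W_1+W_2=1$, and put

$$b(\varphi)=W_1e_1-W_2e_2=W_1E_1\varphi+W_2E_2\varphi-W_2,\qquad \rho(\varphi)=\max(W_1e_1,W_2e_2).\tag{1}$$

We consider two classes of populations:

(A) all pairs of distributions;

(B) all pairs of normal distributions with a common non-singular covariance matrix.

A rule is *balanced* in a class if $b(\varphi)=0$ for every pair in the class. The problem is to find balanced rules with small $\rho$.

In case (B) let $\Delta$ be the Mahalanobis distance between the populations. Let $S$ be the pooled sample covariance matrix, $d=\bar y-\bar x$, and $D^2=d^TS^{-1}d$. A rule is *invariant* if it is unchanged when the same non-singular affine transformation is applied to all observations. Its error probabilities then depend on the populations only through $\Delta$.

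Let $\Phi$ be the standard normal distribution function. For real $\kappa$ the equations

$$W_1\Phi(-\lambda)=W_2\Phi(\lambda-\kappa)=r\tag{2}$$

define smooth functions $\lambda(\kappa)$ and $r(\kappa)$. With known parameters the least value of $\rho$ is $r(\Delta)$. Wald's rule, his (16) and (21), assigns $z$ to $\pi_2$ when the following score is positive:

$$(z-\bar x)^TS^{-1}d/D-\lambda(D).\tag{3}$$

For the bounds on $\rho$ in sections 4 and 5, but not for balance, we assume that for some fixed $\varepsilon>0$

$$N_1,N_2\ge\varepsilon N,\qquad p\le(1-\varepsilon)N,\qquad \varepsilon\le\Delta\le1/\varepsilon.\tag{4}$$

**3. A rule which makes the two risks equal.** Let $1\le K<\min(N_1,N_2)$ and $n_i=N_i-K$. For $j=0,\dots,K$, *stage* $j$ consists of the first $n_1+j$ observations $x$ and the first $n_2+j$ observations $y$. Let $\mathcal F_j$ be generated by the sufficient statistic of stage $j$. This is the pair of unordered samples in case (A), and the two means with the pooled sums of squares and products in case (B). By sufficiency, none of the conditional expectations below involves the unknown populations.

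Let $x_j^*,y_j^*$ be the pair added in passing from stage $j$ to stage $j+1$. Then $\mathcal F_{j+1}$ is contained in the $\sigma$-field generated by $\mathcal F_j$ and this pair. For a function $g(z)$ which may depend on stage $j$, write

$$M_jg=W_1g(x_j^*)+W_2g(y_j^*),\qquad\text{so that}\qquad EM_jg=W_1E_1g+W_2E_2g.$$

Let $f$ be any rule based on stage 0, and put

$$\hat b=E(M_0f-W_2\mid\mathcal F_1),\qquad f_j(z)=E(f(z)\mid\mathcal F_j).\tag{5}$$

Thus $\hat b$ is an unbiased leave-one-out estimate[6] of $b(f)$, and each $f_j$ has the same error probabilities as $f$.

LEMMA 1. *For $0\le j<K$, $\;E(M_jf_j-W_2\mid\mathcal F_{j+1})=E(\hat b\mid\mathcal F_{j+1})$.*

PROOF. Conditioning first on $\mathcal F_j,x_j^*,y_j^*$ shows that $f_j$ may be replaced by $f$ on the left. Interchanging $(x_j^*,y_j^*)$ with $(x_0^*,y_0^*)$ preserves stage 0, the sufficient statistic of stage $j+1$, and the joint distribution. So $M_j$ may be replaced by $M_0$. Conditioning on $\mathcal F_1$ and the observations added after stage 1 then turns $M_0f-W_2$ into $\hat b$. ∎

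By (1), balance means that an individual from the mixture $W_1\pi_1+W_2\pi_2$ is assigned to $\pi_2$ with probability $W_2$. We shall mix the stages with geometrically decreasing weights, keeping an account $A_j$ of the frequency which the remaining stages must supply.[7] Let $\eta=\min(W_1,W_2)$, $q_j=\eta(1-\eta)^j$ and $A_0=W_2$. For $j=0,\dots,K-1$ define

$$\varphi_j(z)=\text{the point of }\Big[1-\frac{1-A_j}{\eta},\ \frac{A_j}{\eta}\Big]\text{ nearest to }f_j(z),\tag{6}$$

$$A_{j+1}=\frac{E(A_j-\eta M_j\varphi_j\mid\mathcal F_{j+1})}{1-\eta}.\tag{7}$$

The proposed rule is

$$\varphi=\sum_{j=0}^{K-1}q_j\varphi_j+(1-\eta)^KA_K.\tag{8}$$

THEOREM 1. *In either case (A) or (B), formula (8) defines a balanced rule, which is invariant if $f$ is. For every pair of populations in the class,*

$$W_1|e_1(\varphi)-e_1(f)|+W_2|e_2(\varphi)-e_2(f)|\le E|\hat b|+(1-\eta)^K.\tag{9}$$

PROOF. Suppose $0\le A_j\le1$. The interval in (6) is then non-empty and meets $[0,1]$, so $0\le\varphi_j\le1$. Also $0\le A_j-\eta\varphi_j(z)\le1-\eta$ for every $z$, so $0\le A_{j+1}\le1$. Hence (8) is a rule. By (7),

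$$q_jEM_j\varphi_j=(1-\eta)^jEA_j-(1-\eta)^{j+1}EA_{j+1}.$$

Summation gives $W_1E_1\varphi+W_2E_2\varphi=A_0=W_2$, which is balance. The conditional distribution of the samples given the sufficient statistic is affine equivariant, so every step preserves invariance.

To prove (9), put $Q_j=(1-\eta)^j(W_2-A_j)$. Then $Q_0=0$, and by (7) and Lemma 1

$$Q_{j+1}=E\big(Q_j+q_jM_j(\varphi_j-f_j)+q_j\hat b\mid\mathcal F_{j+1}\big).\tag{10}$$

There are three cases.

(i) If $\eta\le A_j\le1-\eta$, then $\varphi_j=f_j$.

(ii) If $A_j<\eta$, only the upper limit in (6) can operate, and $0\le q_j(f_j-\varphi_j)\le(1-\eta)^j(\eta-A_j)\le Q_j$.

(iii) If $A_j>1-\eta$, only the lower limit can operate, and $0\le q_j(\varphi_j-f_j)\le(1-\eta)^j(A_j-1+\eta)\le-Q_j$.

In each case

$$|Q_j+q_jM_j(\varphi_j-f_j)|=|Q_j|-q_jM_j|\varphi_j-f_j|.$$

Therefore (10) gives

$$q_jEM_j|\varphi_j-f_j|\le E|Q_j|-E|Q_{j+1}|+q_jE|\hat b|.$$

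The sum of the left sides is thus at most $E|\hat b|$. We obtain (9) by comparing (8) with $\sum q_jf_j+(1-\eta)^Kf$, which has the error probabilities of $f$. ∎

For any balanced rule whatever, the left side of (9) is at least $|b(f)|=|E\hat b|$. The theorem reaches this bound with the absolute value moved inside the expectation, apart from a term which $O(\log N)$ stages make smaller than $N^{-2}$.

As an example under (A), let $p=1$, and let $F_j$ be the mixture, with weights $W_1,W_2$, of the two empirical distribution functions of stage $j$. Let $f=1$ when $F_0(z)>W_1$, and $f=0$ otherwise. Put $a=1/(\min(n_1,n_2)+1)$. For continuous populations both $|F_0-F_1|$ and the jumps of $F_1$ are at most $a$. Hence $\hat b+W_2$ lies between the $F_1$-masses of $\{F_1>W_1+a\}$ and $\{F_1>W_1-a\}$, which gives $|\hat b|\le2a$.

In case (B) no external randomization is needed if $p<N-2$. First replace $\varphi$ by $E(\varphi\mid z,\mathcal F_K)$. Then draw the lot by means of $(x_1-\bar x)^TS^{-1}(x_1-\bar x)$, which has a known continuous distribution and is independent of $(z,\bar x,\bar y,S)$.

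[6] Compare P. A. Lachenbruch and M. R. Mickey, "Estimation of error rates in discriminant analysis," *Technometrics*, Vol. 10 (1968).

[7] A geometric mixture whose remainder is kept within $[0,1]$ is the device of M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, Vol. 4 (1994). A running account of errors is used by I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS* (2021). Here the account is conditioned on the sufficient statistic at each stage, which is what yields (9).

**4. Solution for normal populations when the number of variates may be large.** From now on we are in case (B). In the lemmas the sample sizes are $n_1,n_2$, they satisfy the conditions (4), and $m=n_1+n_2$ is large. In this section the constants depend only on $\varepsilon$ and the weights. Put

$$h=m^{-1/2},\quad \tau=\frac pm,\quad \gamma=\sqrt{\frac{n_1n_2}{(n_1+1)(n_2+1)}},\quad \sigma=\sqrt{1-\gamma^2},\quad s=\frac\sigma h,\quad \delta=\frac{\Delta^2}{s^2}.$$

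Both $s$ and $\delta$ are bounded away from zero and infinity.

We use Wald's geometric method. The centered values of each variate on the $m+1$ individuals, including $z$, form a vector in the $m$-dimensional space of contrasts. These $p$ vectors span a flat space $L_p$, and the invariant rules are the functions of $L_p$. Let $\Pi$ be the projection on $L_p$.

Let $u_i$ be the unit vector along the centered indicator of the individuals who belong to $\pi_2$ under $H_i$. These centered indicators have squared lengths

$$c_1=\frac{(n_1+1)n_2}{m+1},\qquad c_2=\frac{n_1(n_2+1)}{m+1},$$

and $u_2=\gamma u_1+\sigma w$ for a unit vector $w$ perpendicular to $u_1$. Put

$$T_i=u_i^T\Pi u_i,\qquad \omega_i=\tfrac12c_i\Delta^2=\tfrac12m\delta+O(1),\qquad G(x)=\log\sum_{j\ge0}\frac{(m/2)_j}{(p/2)_j}\frac{x^j}{j!},$$

where $(a)_j$ is the rising factorial. The next lemma is a form of classical distribution theory.[8]

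LEMMA 2. *Under $H_i$, $T_i/(1-T_i)$ is the ratio of a chi-square with $p$ degrees of freedom and non-centrality $2\omega_i$ to an independent central chi-square with $m-p$ degrees of freedom. The density of $L_p$ relative to the uniform distribution is $\exp\{G(\omega_iT_i)-\omega_i\}$. Define $\xi$ and $B$ by*

$$u_1^T\Pi w=\sqrt{T_1(1-T_1)}\,\xi,\qquad w^T\Pi w=(1-T_1)\xi^2+(1-\xi^2)B.\tag{11}$$

*Under $H_1$ the variables $T_1,\xi,B$ are independent, $\xi$ is a coordinate of a uniform unit vector in $m-1$ dimensions, and $B$ has the beta distribution with parameters $\frac{p-1}2,\frac{m-p-1}2$ ($B=0$ if $p=1$).*

PROOF. The first statement is the distribution of Hotelling's two-sample statistic.

Write $\Pi u_1=T_1u_1+\sqrt{T_1(1-T_1)}\,e$, with $e$ a unit vector perpendicular to $u_1$. Then $L_p$ is spanned by $\sqrt{T_1}\,u_1+\sqrt{1-T_1}\,e$ and a $(p-1)$-dimensional space $L'$ perpendicular to $u_1$ and $e$. Under $H_1$ its distribution is unchanged by orthogonal maps fixing $u_1$. Hence, given $T_1$, the vector $e$ is uniform, and $L'$ is uniform given $e$.

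Now $\xi=w^Te$, and $B$ is the squared cosine of the angle between $w-\xi e$ and $L'$. This gives the last statement. The distribution of $L_p$ given $T_1$ is free of $\Delta$, so the density of $L_p$ is the ratio of the non-central to the central beta density of $T_1$. This is the stated expression. The case of $H_2$ is symmetric. ∎

Put $Z=\xi/h$. Under $H_1$ it has a bounded density, bounded moments, and distribution function $\Phi+O(h^2)$. Always $|Z|\le1/h$, so that $h^2Z^2\le h|Z|$. Consequently, for bounded $x$ and $V\ge0$,

$$|Z-x|\le V+O(h^2(1+Z^2))\quad\text{implies}\quad|Z-x|\le V+O(h^2).\tag{12}$$

From (11),

$$T_2-T_1=\sigma^2(B-T_1)+2\gamma\sigma\sqrt{T_1(1-T_1)}\,\xi+\sigma^2\xi^2(1-T_1-B)=O(h^2(1+|Z|)).\tag{13}$$

Let $t_0=(\tau+\delta)/(1+\delta)$, which lies in a fixed compact subset of $(0,1)$. The moments of the chi-square and beta distributions give

$$E_i(T_i-t_0)=O(h^2),\quad E_i(T_i-t_0)^4=O(h^4),\quad E_1(B-\tau)=O(h^2),\quad E_1(B-\tau)^2=O(ph^4).\tag{14}$$

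Deviations of these variables by a fixed amount have exponentially small probability. By (13) this is true of $T_1-t_0$ under $H_2$ also.

The derivative in $\Delta$ of the logarithm of the density under $H_i$ is

$$l_i=\frac{2\omega_i}{\Delta}\{T_iG'(\omega_iT_i)-1\},\qquad\text{and}\qquad E_il_i^2\le\frac{4\omega_i}{\Delta^2}=O(m).\tag{15}$$

The inequality holds because $T_i$ is a Poisson mixture of beta variables, and carries no more information than the Poisson index, whose mean is $\omega_i$.

Finally let

$$\kappa(t)=\frac{s(t-\tau)}{\sqrt{t(1-t)}},\qquad \kappa_0=\kappa(t_0)=\Delta^2\sqrt{\frac{1-\tau}{\Delta^2+p\sigma^2}}.$$

Our starting rule is

$$f=1\ \text{ if }\ Z>\lambda(\kappa(T_1)),\qquad f=0\ \text{ otherwise.}\tag{16}$$

LEMMA 3. *For the rule (16), with $\hat b$ formed as in (5) from one further pair of observations,*

$$W_ie_i(f)=r(\kappa_0)+O(h^2)\quad(i=1,2),\qquad E\hat b^2=O(h^4),\qquad \partial b(f)/\partial\Delta=O(h).$$

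PROOF. Let $\alpha(t)=E_1(f\mid T_1=t)$ and $\beta(t)=E_2(1-f\mid T_2=t)$. We first show that, for $t$ in a fixed neighborhood of $t_0$,

$$W_1\alpha(t)=r(\kappa(t))+O(h^2),\qquad W_2\beta(t)=r(\kappa(t))+O(h^2).\tag{17}$$

The first formula follows from the distribution of $Z$. For the second, define $\tilde\xi,\tilde B,\tilde Z$ by interchanging the two hypotheses. Computing $u_1^T\Pi u_2$ in two ways gives

$$\gamma T_1+\sigma\sqrt{T_1(1-T_1)}\,\xi=\gamma T_2+\sigma\sqrt{T_2(1-T_2)}\,\tilde\xi.$$

Put $T_2=t$ and substitute for $T_1$ from (13) with the hypotheses interchanged. Since $\gamma=1+O(h^2)$, we get

$$Z=\kappa(t)-\tilde Z-\frac{s(\tilde B-\tau)}{\sqrt{t(1-t)}}+O(h^2(1+\tilde Z^2)).$$

Also $\lambda(\kappa(T_1))=\lambda(\kappa(t))+O(h^2(1+|\tilde Z|))$. By (12) and the independence of $T_2,\tilde Z,\tilde B$ under $H_2$,

$$\beta(t)=E_2\Phi\Big(\lambda(\kappa(t))-\kappa(t)+\frac{s(\tilde B-\tau)}{\sqrt{t(1-t)}}\Big)+O(h^2).$$

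Taylor's formula and (14) give (17). A second use of them gives the first assertion of the lemma.

Let $T^x$ be the value of $T_1$ when $z=x_0^*$, and $T^y$ the value of $T_2$ when $z=y_0^*$. Consider the conditional expectation of $f(x_0^*)$ given the sufficient statistic of the samples enlarged by $x_0^*$ alone. It is invariant, hence a function of $T^x$, hence equal to $\alpha(T^x)$. The same argument applies to $y_0^*$, and therefore

$$\hat b=E\big(W_1\alpha(T^x)-W_2\beta(T^y)\mid\mathcal F_1\big).\tag{18}$$

We compare $T^x$ with the corresponding two-sample statistic $T^0$ of the original samples. Let $\zeta$ be the unit vector along the centered indicator of $z$, and $u_0$ the unit contrast between the original samples. The contrasts not involving $z$ are those perpendicular to $\zeta$. Thus $1-T^0$ is the squared distance from $u_0$ to the span of $L_p$ and $\zeta$. With $\Pi^\perp=I-\Pi$ this reads

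$$1-T^0=u_0^T\Pi^\perp u_0-\frac{(u_0^T\Pi^\perp\zeta)^2}{\zeta^T\Pi^\perp\zeta}.$$

The orthonormal pairs $(u_0,\zeta)$ and $(u_1,w)$ span the same plane, and $\zeta^Tu_1=O(h)$. By (11),

$$u_0^T\Pi^\perp u_0=1-T_1+O(h^2(1+|Z|)),\qquad u_0^T\Pi^\perp\zeta=O(h(1+|Z|)),$$

$$\zeta^T\Pi^\perp\zeta=1-B+O(h^2(1+Z^2)).$$

The last quantity is bounded away from zero except with probability $O(h^4)$. Hence $E(T^x-T^0)^2=O(h^4)$, and the same holds for $T^y$ by symmetry. With (17) and (18) this gives $E\hat b^2=O(h^4)$.

Lastly, $b(f)=E\hat b$, and $\hat b$ is a function of the Hotelling statistic of stage 1. As in (15), that statistic has information $O(m)$ about $\Delta$. Schwarz's inequality gives $\partial b(f)/\partial\Delta=O(h^2\sqrt m)=O(h)$. ∎

LEMMA 4. *Let $v(t)$ be the positive root of $t=v(\tau+\delta v)/(1+\delta v)$. Let $\Lambda$ be the ratio of the density of $L_p$ under $H_2$ to that under $H_1$. For $T_1$ in a fixed neighborhood of $t_0$,*

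$$\log\Lambda=g_1(T_1)Z+g_0(T_1)+O\big(|B-\tau|+h^2(1+Z^2)\big),$$

$$h^2l_i=\chi(T_1)+O(h^2(1+|Z|))\qquad(i=1,2),$$

*where*

$$g_1=\delta sv\sqrt{\frac{1-t}t},\qquad g_0=(\omega_2-\omega_1)(v-1)-\frac{\delta s^2v(t-\tau)}{2t},\qquad \chi=\frac{\delta(v-1)}\Delta.$$

*Moreover $g_1(t_0)=\kappa_0$, $g_0(t_0)=-\kappa_0^2/2$, $\chi(t_0)=0$, and $\chi'(t_0)$ is bounded away from zero.*

PROOF. Let $J$ be a random index with probabilities proportional to the terms of the series in $G(x)$. Then $G'(x)=E\{(m/2+J)/(p/2+J)\}$. This decreases in $x$, because $J$ increases stochastically. Also $x(xG')'=\operatorname{Var}J\ge0$. Hence $-xG''=aG'$ with $0\le a\le1$.

The series satisfies Kummer's equation, which reads $x(G''+G'^2)+(p/2-x)G'=m/2$. At $x=m\delta t/2$ it becomes

$$\delta t\,G'^2+(\tau-\delta t-2ah^2)G'=1.$$

Taking the positive root gives $G'(m\delta t/2)=v(t)/t+O(h^2)$. Together with (13) and (15), this proves the formula for $l_i$.

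By (13) again,

$$\omega_2T_2-\omega_1T_1=\delta s\sqrt{T_1(1-T_1)}\,Z+\tfrac12\delta s^2(B-T_1)+(\omega_2-\omega_1)T_1+O(h^2(1+Z^2)).$$

The mean value theorem, applied to $\log\Lambda=\omega_1-\omega_2+G(\omega_2T_2)-G(\omega_1T_1)$, gives the first formula. The last statements follow from $v(t_0)=1$ and $dt/dv=(\tau+2\delta v+\delta^2v^2)/(1+\delta v)^2$. ∎

A balanced rule satisfies $\partial b/\partial\Delta=0$ as well as $b=0$. We introduce a multiplier for this second condition. At the given $\Delta$ put $k=\exp\{\kappa_0\lambda(\kappa_0)-\kappa_0^2/2\}$, and for invariant $\varphi$ define

$$\mathcal L_\theta(\varphi)=ke_1(\varphi)+e_2(\varphi)+\theta h^2\,\frac{\partial b(\varphi)}{\partial\Delta}.$$

LEMMA 5. *Let $f$ be the rule (16). Every invariant rule satisfies $\mathcal L_0(\varphi)\ge\mathcal L_0(f)-O(h^2)$. There is also a bounded $\theta$, not depending on $\varphi$, for which $\mathcal L_\theta(\varphi)\ge\mathcal L_\theta(f)-O(ph^4)$.*

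PROOF. We have $\mathcal L_\theta(\varphi)=1+E_1(\varphi\Gamma)$, where

$$\Gamma=(k+\theta W_1h^2l_1)-\Lambda(1-\theta W_2h^2l_2).$$

The minimum is attained by the indicator of $\Gamma<0$. The value at $f$ exceeds it by the integral of $|\Gamma|$, under $H_1$, over the set where the two rules disagree.

Let $\theta$ be bounded. The part of this integral where $T_1$ is outside a small fixed neighborhood of $t_0$ is exponentially small, by (15) and Schwarz's inequality. Inside the neighborhood both parentheses in $\Gamma$ are bounded away from zero and infinity. We may therefore write $\Gamma=(k+\theta W_1h^2l_1)(1-e^\Psi)$, where by Lemma 4

$$\Psi=g_1(T_1)\{Z-\lambda(\kappa(T_1))\}+\psi(T_1)+O\big(|B-\tau|+h^2(1+Z^2)\big),$$

$$\psi(t)=g_1(t)\lambda(\kappa(t))+g_0(t)+\log\frac{1-\theta W_2\chi(t)}{k+\theta W_1\chi(t)}.$$

Put $V=|\psi(T_1)|+|B-\tau|+h^2$. Where the rules disagree, (12) gives $Z-\lambda(\kappa(T_1))=O(V)$, and so $\Gamma=O(V)$. Under $H_1$, $Z$ has a bounded density and is independent of $(T_1,B)$. The integral is thus at most a constant times the mean of $V^2$ over the neighborhood.

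The choice of $k$ makes $\psi(t_0)=0$, so (14) gives the first assertion. The derivative $\psi'(t_0)$ is affine in $\theta$, with a bounded constant term and slope $-(W_2+W_1/k)\chi'(t_0)$. Some bounded $\theta$ makes it vanish. Then $\psi(t)=O((t-t_0)^2)$, and (14) gives the second assertion. ∎

To state the result we use the effective distance familiar from the work of Deev and Raudys,[9]

$$\Delta_*=\Delta^2\sqrt{\frac{1-p/N}{\Delta^2+p/N_1+p/N_2}}.$$

THEOREM 2. *There is an invariant rule $\varphi^*$, depending only on $N_1,N_2,p$ and the weights, which is balanced in the whole class (B) and which under (4) satisfies*

$$W_1e_1(\varphi^*)=W_2e_2(\varphi^*)\le r(\Delta_*)+C\Big(\frac1N+\frac{p\log N}{N^2}\Big).$$

*Under (4) every invariant rule, balanced or not, and even if chosen with knowledge of $\Delta$, satisfies $\rho(\varphi)\ge r(\Delta_*)-C/N$. The constant $C$ depends only on $\varepsilon$ and the weights.*

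PROOF. Let $K$ be the least integer with $(1-\eta)^K\le N^{-2}$. Let $\varphi^*$ be the rule (8) built on (16), with $n_i=N_i-K$. If this is impossible, because some $n_i<1$ or $p>m-2$, take $\varphi^*\equiv W_2$. In both cases $\varphi^*$ is balanced and invariant.

Small $N$ are covered by enlarging $C$. For large $N$ the sizes $n_1,n_2$ satisfy (4) with $\varepsilon/2$, and $\kappa_0=\Delta_*+O(pK/N^2)$. The upper bound follows from Lemma 3 and (9).

For the lower bound apply Lemmas 5 and 3 with $n_i=N_i$:

$$\Big(\frac k{W_1}+\frac1{W_2}\Big)\rho(\varphi)\ge\mathcal L_0(\varphi)\ge\mathcal L_0(f)-O(1/N)=\Big(\frac k{W_1}+\frac1{W_2}\Big)r(\kappa_0)-O(1/N).$$

Here $\kappa_0=\Delta_*+O(1/N)$, which completes the proof. ∎

We have not shown that the logarithm in the upper bound is necessary.

[8] See section 5 of Wald's paper, and R. Sitgreaves, "On the distribution of two random matrices used in classification procedures," *Ann. Math. Statist.*, Vol. 23 (1952). For optimality among invariant rules see S. Das Gupta, "Optimum classification rules for classification into two multivariate normal populations," *ibid.*, Vol. 36 (1965).

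[9] Š. Raudys and D. M. Young, "Results in statistical discriminant analysis: a review of the former Soviet Union literature," *J. Multivariate Anal.*, Vol. 89 (2004).

**5. The least attainable risk when the number of variates is fixed.** Let $p$ now be fixed. Constants may depend on $p$, and all remainders are uniform under (4). Write $\lambda=\lambda(\Delta)$, $\lambda'=\lambda'(\Delta)$, and

$$\Xi(N_1,N_2)=\frac{\Delta|r'(\Delta)|}{2}\left[\frac{(1-\lambda')^2}{N_1}+\frac{\lambda'^2}{N_2}+\frac{(\lambda-\Delta\lambda')^2}{2N}+(p-1)\Big(\frac1N+\frac{N}{N_1N_2\Delta^2}\Big)\right].\tag{19}$$

With $k_\Delta=\exp(\Delta\lambda-\Delta^2/2)$ we form a weighted mean of the two risks,

$$\bar\rho=\frac{k_\Delta e_1+e_2}{k_\Delta/W_1+1/W_2}.$$

By invariance we may suppose that the covariance matrix is $I$ and the means are $0$ and $(\Delta,0,\dots,0)$. Let $\mathcal E$ be the event that $|z|\le\log m$ and that $\bar x,\bar y,S$ are within $h\log m$ of their expectations. Under either hypothesis the probability of its complement decreases faster than any power of $h$. The following expansion is of Okamoto's type.

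LEMMA 6. *Suppose an invariant rule assigns $z$ to $\pi_2$ exactly when a certain score is positive, and that on $\mathcal E$ this score differs from (3) by $O(h^2\log^Cm)$. Then*

$$\bar\rho=r(\Delta)+\Xi(n_1,n_2)+o(h^2).$$

*The rule (16) is of this kind.*

PROOF. The rule $z_1>\lambda$ has both risks equal to $r(\Delta)$. For any other non-randomized rule, $k_\Delta e_1+e_2$ is larger by the integral of $|k_\Delta-e^{\Delta z_1-\Delta^2/2}|$, under $H_1$, over the set where the two disagree.

Write $S=I+(\epsilon_{ij})$. On $\mathcal E$, Taylor's formula shows that the score equals

$$(1-\tfrac12\epsilon_{11})(z_1-\lambda)-R+O(h^2\log^Cm),$$

where

$$R=(1-\lambda')\bar x_1+\lambda'(\bar y_1-\Delta)+\tfrac12(\lambda-\Delta\lambda')\epsilon_{11}-\sum_{i=2}^pz_i\Big(\frac{d_i}\Delta-\epsilon_{i1}\Big).$$

The variable $R$ is independent of $z_1$ and is $O(h\log^2m)$ on $\mathcal E$. Apart from end intervals of length $O(h^2\log^Cm)$, the rules disagree when $z_1$ lies between $\lambda$ and $\lambda+R$. The integral is therefore

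$$\tfrac12k_\Delta\Delta\,\Phi'(\lambda)\,ER^2+o(h^2).$$

The terms of $R$ are uncorrelated, and $ER^2$ equals the bracket of (19), for the sizes $n_1,n_2$, up to $O(h^4)$. Differentiating (2) gives

$$\lambda'=\frac{W_2k_\Delta}{W_1+W_2k_\Delta},\qquad |r'(\Delta)|=W_1\lambda'\Phi'(\lambda)=\frac{k_\Delta\Phi'(\lambda)}{k_\Delta/W_1+1/W_2}.$$

This proves the expansion.

For the last statement let $S_+,d_+,D_+$ be computed after adding $z$ to the first sample. The total matrix of sums of squares and products is $(m-1)S_++c_1d_+d_+^T$. Inverting it gives

$$\frac{T_1}{1-T_1}=\frac{c_1D_+^2}{m-1},\qquad Z=\sqrt{\frac{mn_1}{(m-1)(n_1+1)}}\;\frac{(z-\bar x)^TS_+^{-1}d_+}{D_+}.$$

Since $s^2c_1/(m-1)=1+O(h^2)$ and $\tau=O(h^2)$, we have $\kappa(T_1)=D_++O(h^2)$ on $\mathcal E$. On this event $S_+-S$ and $d_+-d$ are $O(h^2\log^2m)$. So $Z-\lambda(\kappa(T_1))$ differs from (3) by the permitted amount. ∎

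The next lemma corrects Wald's cut-off in the manner of Anderson. We need the correction to reduce $\hat b$ itself, and not merely its mean.

LEMMA 7. *There is a continuous function $\vartheta$ on $(0,\infty)\times(0,1)$, depending only on $p$ and the weights, such that the rule obtained by subtracting $h^2\vartheta(D,n_1/m)$ from the score (3) satisfies $E|\hat b|=o(h^2)$.*

PROOF. Let $\vartheta$ be any continuous function, and condition on $\mathcal F_1$. In this proof $D$ denotes the distance computed from stage 1. We confine it to a compact subset of $(0,\infty)$, outside which it falls with exponentially small probability. By invariance we may take the means of stage 1 to be $\bar x=0$ and $\bar y=(D,0,\dots,0)$, and its covariance matrix to be $I$. Write

$$x_0^*=\sqrt{\frac{n_1}{n_1+1}}\;a,\qquad y_0^*=\bar y+\sqrt{\frac{n_2}{n_2+1}}\;\tilde a.$$

Then $a/\sqrt m$ and $\tilde a/\sqrt m$ are two rows of a uniformly distributed $m\times p$ matrix with orthonormal columns. The density of $(a,\tilde a)$ is therefore proportional to

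$$\det\{I-(aa^T+\tilde a\tilde a^T)/m\}^{(m-p-3)/2}.$$

On the set $|a|,|\tilde a|\le\log m$, this is the standard normal density multiplied by $1+h^2P_0+o(h^2)$, where $P_0$ is a polynomial. The complement of that set has probability $o(h^2)$.

The means and the covariance matrix of stage 0 are

$$-\frac a{\sqrt{n_1(n_1+1)}},\qquad \bar y-\frac{\tilde a}{\sqrt{n_2(n_2+1)}},\qquad \frac{mI-aa^T-\tilde a\tilde a^T}{m-2}.$$

Uniformly on the same set, the corrected scores of $x_0^*$ and $y_0^*$ are consequently

$$a_1-\lambda(D)+h^2(P_1-\vartheta)+o(h^2),\qquad \tilde a_1+D-\lambda(D)+h^2(P_2-\vartheta)+o(h^2).$$

Here $\vartheta=\vartheta(D,n_1/m)$, and $P_1,P_2$ are polynomials in $(a,\tilde a)$ whose coefficients are continuous in $(D,n_1/m)$ and do not involve $\vartheta$.

Fix the coordinates other than $a_1$. Up to an interval of length $o(h^2)$, the first score is positive when $a_1>\lambda(D)-h^2(P_1-\vartheta)$, with $P_1$ evaluated at $a_1=\lambda(D)$. The second score is treated in the same way. On integrating, we find that the two conditional error probabilities are

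$$\Phi(-\lambda(D))+h^2\{\alpha_1-\vartheta\,\Phi'(\lambda(D))\}+o(h^2),$$

$$\Phi(\lambda(D)-D)+h^2\{\beta_1+\vartheta\,\Phi'(\lambda(D)-D)\}+o(h^2).$$

The coefficients $\alpha_1,\beta_1$ are normal integrals of $P_0,P_1,P_2$. They are continuous in $(D,n_1/m)$ and free of $\vartheta$.

Now $\hat b$ is $W_1$ times the first probability minus $W_2$ times the second. The leading terms cancel by (2). The terms in $h^2$ cancel if

$$\vartheta=\frac{W_1\alpha_1-W_2\beta_1}{W_1\Phi'(\lambda(D))+W_2\Phi'(\lambda(D)-D)}.$$

Since $|\hat b|\le1$ always, the lemma follows. ∎

THEOREM 3. *Let $p$ be fixed and let $N\to\infty$ subject to (4). Every invariant rule balanced in the class (B) satisfies*

$$\rho(\varphi)\ge r(\Delta)+\Xi(N_1,N_2)-o(1/N),$$

*with a remainder that does not depend on the rule. There is an invariant rule $\varphi^{**}$, not depending on $\Delta$ and balanced in the whole class (B), for which*

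$$W_1e_1(\varphi^{**})=W_2e_2(\varphi^{**})=r(\Delta)+\Xi(N_1,N_2)+o(1/N).$$

PROOF. First take $n_i=N_i$. Let $f$ be the rule (16) and $\theta$ the multiplier of Lemma 5. If $\varphi$ is balanced and invariant, then $\partial b(\varphi)/\partial\Delta=0$. By Lemma 5 and the last assertion of Lemma 3,

$$\Big(\frac k{W_1}+\frac1{W_2}\Big)\rho(\varphi)=\mathcal L_\theta(\varphi)\ge\mathcal L_\theta(f)-O(h^4)\ge ke_1(f)+e_2(f)-O(h^3).$$

We have $k-k_\Delta=O(h^2)$, and the two risks of $f$ differ by $O(h^2)$. It follows that $\rho(\varphi)\ge\bar\rho(f)-O(h^3)$. Lemma 6 now gives the lower bound.

Next take $n_i=N_i-K$, with $K$ as in the proof of Theorem 2. Let $\varphi^{**}$ be the rule (8) built on the corrected rule of Lemma 7. It is balanced and invariant, so $\rho(\varphi^{**})=\bar\rho(\varphi^{**})$. By (9) and Lemmas 6 and 7, this equals $r(\Delta)+\Xi(n_1,n_2)+o(1/N)$. Since $\Xi(n_1,n_2)-\Xi(N_1,N_2)=O(N^{-2}\log N)$, the proof is complete. ∎

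Lemma 6 applies also to Wald's own rule (3), computed from all the observations. The larger of its two risks is at least their weighted mean, which is $r(\Delta)+\Xi(N_1,N_2)+o(1/N)$. Thus, under the conditions of Theorem 3, his equation can be satisfied exactly with no increase of the larger risk in the terms of order $1/N$.
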